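# A distributionally robust inventory model with a lead time: the exact minimax cost over a Wasserstein ball around a forecast

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we solve the multiperiod backlogging inventory model with lead time $L$ when the joint distribution of demand lies in a Wasserstein ball of order 2 and radius $\theta$ around a forecast path. Let $b$ and $h$ be the underage and overage costs, $B=\lceil 3(L+1)/4\rceil$, and $\kappa=B^{-1}\sum_{a=1}^{L+1}\min\{a,B\}^2$. If the horizon is a multiple of $B$ and the forecast is not too close to zero, the minimax cost per period is exactly $\theta\sqrt{bh\kappa}$. This holds when returns are allowed, and also with nonnegative orders when the radius is small. We construct an optimal policy and a worst-case distribution. Under corresponding conditions, the same formula solves Scarf's mean–variance problem with a lead time and unknown serial dependence, and it is the long-horizon value for a ball around historical demand paths. With returns, it also gives the leading term of the long-run cost as $L\to\infty$ for an i.i.d. empirical reference. For every $L\ge1$, affine policies are strictly suboptimal when the radius is small and the horizon is long.

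**KEYWORDS** Inventory control; lead time; distributionally robust optimization; Wasserstein distance

## 1. Introduction

The newsvendor model owes much of its importance to a reduction. If demands are independent and identically distributed and shortages are backlogged, an inventory system with a lead time is a repeated newsvendor problem for the lead-time demand, and a base-stock policy is optimal (Karlin & Scarf, 1958). In this study, we ask what replaces that reduction when the distribution of the demand process is ambiguous.

The single-period problem is well understood. Scarf (1958) obtained the minimax cost $\sigma\sqrt{bh}$ when only a sufficiently large mean and the standard deviation $\sigma$ are known. Lee, Kim, and Moon (2021) solved the model with a Wasserstein ambiguity set (Esfahani & Kuhn, 2018). For order 2, they showed that ambiguity adds $\theta\sqrt{bh}$ to the empirical cost and $\theta(b-h)/(2\sqrt{bh})$ to the empirical order. They named multistage inventory control as an intended application. Zhang et al. (2026) obtained related formulas for quantile regression.

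For multiperiod models, Klabjan et al. (2013) established the structure of robust policies, and Xin and Goldberg (2021) studied time consistency under moment constraints. Explicit minimax solutions are known for martingale demand with immediate delivery (Leng et al., 2026; Xin & Goldberg, 2022). Mamani et al. (2017) derived closed-form orders for deterministic uncertainty sets. For correlated demand with a lead time, See and Sim (2010) and Chen et al. (2023) developed tractable classes of policies. We know of no exact solution over all policies for Wasserstein or mean–variance ambiguity with a positive lead time and unrestricted serial dependence.

The difficulty is that consecutive orders cover overlapping periods. A persistent shift in demand harms many outstanding orders at once, but it also warns the decision maker about the next order. The worst-case distribution must balance these effects, and the natural dynamic program has a state whose dimension grows with $L$.

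We make three contributions.

- For a ball around a forecast, we find the exact minimax cost, an optimal policy, and a worst-case distribution for every lead time (Theorem 3.8). The forecast must be bounded away from zero, and the version without returns requires a small radius. The worst case consists of one independent shock every $\lceil3(L+1)/4\rceil$ periods.
- Under corresponding conditions, the same constant governs Scarf's model (Corollary 3.9) and, asymptotically, two data-driven models (Theorems 4.1 and 4.2).
- Over long horizons, base-stock policies lose at least a factor that tends to $\sqrt{8/3}$ as $L\to\infty$, and affine policies are strictly suboptimal for small radii (Section 5). This contrasts with the optimality of affine policies under interval uncertainty without a lead time (Bertsimas et al., 2010) and in Wasserstein linear-quadratic control with correlated noise (Nylöf et al., 2026).

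Section 2 defines the model and Section 3 solves it for a forecast path. Section 4 treats empirical reference distributions, Section 5 compares policy classes, and Section 6 concludes.

## 2. Inventory control with the Wasserstein distance

Fix $b,h,\theta>0$ and an integer $L\ge0$, and let $n:=L+1$. Orders are placed at the start of periods $1,\dots,T$ and arrive $L$ periods later. The demand path is $\xi\in\Xi:=[0,\infty)^{T+L}$, and the system starts empty.

A *policy* is a sequence $y=(y_1,\dots,y_T)$, where the inventory position $y_t$ after ordering is a Borel function of $\xi_1,\dots,\xi_{t-1}$. The order quantities are $y_1$ and $y_t-y_{t-1}+\xi_{t-1}$ for $t\ge2$. Let $\Pi$ be the set of all policies, so that returns are allowed as in Lee, Padmanabhan, and Whang (1997). Let $\Pi_+$ be the set of policies whose orders are nonnegative on all of $\Xi$.

The costs of the first $L$ periods cannot be influenced and are omitted. The average cost is
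$$\Psi(y,\xi):=\frac1T\sum_{t=1}^T\ell(\xi_t+\dots+\xi_{t+L}-y_t),\qquad \ell(x):=bx^++h(-x)^+=\max_{z\in[-h,b]}zx .$$

**Definition 2.1.** (Ambiguity set). Let $d(\xi,\zeta)^2:=\frac1T\sum_{s=1}^{T+L}(\xi_s-\zeta_s)^2$. For a finitely supported reference distribution $\nu$ on $\Xi$, the Wasserstein ball $\mathcal M$ consists of the distributions $\mu$ on $\Xi$ that admit a coupling $\xi\sim\mu$, $\zeta\sim\nu$ with $\mathbb E\,d(\xi,\zeta)^2\le\theta^2$.

We study
$$V:=\inf_{y\in\Pi}\sup_{\mu\in\mathcal M}\mathbb E_\mu\Psi(y,\xi),\qquad V_+:=\inf_{y\in\Pi_+}\sup_{\mu\in\mathcal M}\mathbb E_\mu\Psi(y,\xi).$$
The policy is chosen once, at the start, and may react to the whole demand history. Clearly $V\le V_+$.

Define
$$B:=\Big\lceil\frac{3n}4\Big\rceil,\quad \kappa:=\frac1B\sum_{a=1}^n\min\{a,B\}^2,\quad \gamma:=\frac{\theta}{\sqrt{bh\kappa}},\quad C^*:=\theta\sqrt{bh\kappa}=\gamma bh\kappa .$$
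Direct summation gives
$$\kappa=(n-B)B+\frac{(B+1)(2B+1)}6=\frac38\Big(n+\frac12\Big)^2+\frac16-\frac23\Big(B-\frac{3n}4-\frac38\Big)^2 .$$
The last bracket has absolute value at most $3/8$, and $\min\{a,B\}^2\le nB$. Hence
$$\tfrac38n^2\le\kappa\le\min\{n^2,\tfrac38(n+1)^2\}.\tag{1}$$

## 3. Model centered at a forecast

We first construct a distribution that forces the cost $C^*$. We then prove a deterministic inequality and convert it into a policy that attains $C^*$.

### 3.1. Worst-case distribution

The following condition keeps the worst-case demand nonnegative. It plays the role of Assumption 3.5 of Lee et al. (2021).

**Assumption 3.1.** *Every coordinate of every path in the support of $\nu$ is at least $\gamma nh$.*

By (1), it is enough that every coordinate is at least $\theta\sqrt{8h/(3b)}$.

Call a random variable a *coin* if it equals $b$ with probability $h/(b+h)$ and $-h$ otherwise. A coin has mean $0$ and variance $bh$. Let $c_j:=\min\{B,n-j\}$ for $0\le j\le L$, and $c_j:=0$ otherwise. Then $\sum_jc_j^2=B\kappa$.

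**Proposition 3.2.** (Worst-case distribution). *Suppose Assumption 3.1 holds. Let $\zeta\sim\nu$ and coins $X_1,X_2,\dots$ be independent, and let $\mu^*$ be the distribution of*
$$\xi_s=\zeta_s+\gamma\sum_{k=1}^{\lfloor T/B\rfloor}c_{s-kB}X_k .$$
*Then $\mu^*\in\mathcal M$, and $\mathbb E_{\mu^*}\Psi(y,\xi)\ge\frac{B\lfloor T/B\rfloor}{T}C^*$ for every $y\in\Pi$.*

*Proof.* Call the periods $(k-1)B<t\le kB$ batch $k$, and call $\{t,\dots,t+L\}$ the window of $t$. For $s\ge kB$, exactly $c_{s-kB}$ windows of batch $k$ contain $s$. Hence $\sum_kc_{s-kB}\le n$, and $\xi_s\ge0$. Moreover,
$$\mathbb E\sum_s(\xi_s-\zeta_s)^2=\gamma^2bh\kappa B\lfloor T/B\rfloor\le\theta^2T,$$
so $\mu^*\in\mathcal M$.

Let $t$ belong to batch $k\le\lfloor T/B\rfloor$. The coin $X_k$ affects no demand before period $kB\ge t$, so it does not affect $y_t$. Use $\ell(x)\ge X_kx$ and condition on $\zeta$ and the other coins. This gives
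$$\mathbb E\,\ell(\xi_t+\dots+\xi_{t+L}-y_t)\ge\gamma bh\sum_{s=t}^{t+L}c_{s-kB}.$$
Summed over the batch, the right side is $\gamma bh\sum_jc_j^2=BC^*$. □

### 3.2. An inequality for shadow prices

We must now exclude every more elaborate way of revealing demand. The next lemma is the main step.

For $f\in\mathbb R^n$, let $F_a:=f_1+\dots+f_a$ and
$$J(f):=\sum_{a=1}^nF_a^2=\sum_{a,i=1}^n(n+1-\max\{a,i\})f_af_i .$$
For an integer triple $\tau=(g,r,e)$ with $1\le g\le r\le e\le n$, let
$$D_\tau(f):=\sum_{a\le r}f_a^2+\sum_{r<a\le e}f_{a-g}f_a .$$

**Lemma 3.3.** *There are explicit weights $\lambda_\tau\ge0$ such that $\sum_\tau\lambda_\tau=\kappa$ and $J(f)\le\sum_\tau\lambda_\tau D_\tau(f)$ for all $f$.*

*Proof.* Let $m:=n-B=\lfloor n/4\rfloor$. Then $3m\le B\le3m+3$ and $2m+1\le B$. Put $c:=\min\{m,2\}/2$ and $\phi_a:=(2a-1)/3$.

*Step 1: the weights.* We define $K(i,a)\ge0$ for $1\le i<a\le n$. For $a\le B$, let $K(i,a):=\phi_a$. For $a=B+u$ with $1\le u\le m$, let $K(i,a):=0$ if $i\le u$, and otherwise let
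$$K(i,B+u):=2(m+1-u)+\begin{cases}u,&u<i\le2m+2-u,\\0,&2m+2-u<i\le B,\\2c(i-B),&i>B.\end{cases}$$
Thus $K(i,a)=0$ whenever $a-i\ge B$.

Fix $1\le g<B$. The sequence $a\mapsto K(a-g,a)$ increases for $a\le B$. It is nonincreasing for $a\ge B+1$, because replacing $(i,u)$ by $(i+1,u+1)$ lowers the first term by 2 and raises the second by at most 2. Let $\omega_g$ be its maximum.

For $0<x<\omega_g$, the set $\{a:K(a-g,a)>x\}$ is therefore an integer interval $(r,e]$ with $g\le r\le B\le e$. Give $(g,r,e)$ the Lebesgue measure of the levels $x$ that produce this interval. Finally, add the weight $\kappa-\sum_g\omega_g$ to $(1,n,n)$. We claim that
$$\kappa-\sum_g\omega_g\ge m+c.\tag{2}$$

If $B>3m$, then $\omega_g\le\max\{\phi_B,2m+1\}\le m+(2B+5)/6$. Since $(B-1)(m+(2B+5)/6)=\kappa-m-1$, (2) follows.

If $B=3m$, then $\phi_B<2m$, so $\omega_g=K(B+1-g,B+1)$ and $\sum_g\omega_g=2mB$. In this case $m\ge1$ and $\kappa-2mB=(9m+1)/6\ge m+c$.

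The weights are thus nonnegative and sum to $\kappa$. In a triple constructed from diagonal $g$, each $a\le B$ contributes either $f_a^2$ or $f_{a-g}f_a$. Hence $\sum_\tau\lambda_\tau D_\tau\ge D$, where
$$D(f):=\sum_{a\le B}\big(\kappa-(a-1)\phi_a\big)f_a^2+(m+c)\sum_{a>B}f_a^2+\sum_{i<a}K(i,a)f_if_a .$$
It remains to prove $D\ge J$.

*Step 2: the first $B$ coordinates.* Restrict the symmetric matrices of both forms to indices at most $B$. Row $a$ of $J$ sums to
$$\rho_a:=mB+\tfrac12\big(B(B+1)-a(a-1)\big).\tag{3}$$
Row $a$ of $D$ sums to $\kappa-\frac12(a-1)\phi_a+\frac16(B^2-a^2)$, which also equals $\rho_a$. This part of $D-J$ has zero row sums, so it equals
$$\sum_{i<a\le B}\alpha_a(f_a-f_i)^2,\qquad \alpha_a:=n+1-a-\frac{\phi_a}2=n+\frac76-\frac{4a}3 .\tag{4}$$
We have $\alpha_a\ge\alpha_B\ge1/6$, which finishes the proof if $m=0$. If $m\ge1$, we also have
$$\alpha_a\ge\tfrac43m-\tfrac16\ge m\qquad\text{for }a\le2m+1.\tag{5}$$

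*Step 3: the last $m$ coordinates.* Let $R_u:=f_{B+u}+\dots+f_n$. The terms of $D-J$ with both indices above $B$ are
$$\sum_u(c+u-1)f_{B+u}^2+2c\sum_{u'<u}u'f_{B+u'}f_{B+u}\ \ge\ c\sum_uR_u^2,$$
because $c+u-1\ge cu$. The mixed terms are $\sum_uf_{B+u}P_u$, where
$$P_u:=uF_{2m+2-u}-(2m+2-u)F_u,\qquad P_0:=0.$$
Summation by parts turns them into $\sum_uR_uQ_u$, with
$$Q_u:=P_u-P_{u-1}=\sum_{i\le2m+2-u}(f_i-f_u)+\sum_{i\le u-1}(f_i-f_{2m+3-u}).$$

After the term $i=u$ is dropped, $Q_u$ is a sum of $2m$ differences with indices at most $2m+1$. Each pair of indices occurs at most $2c$ times in $Q_1,\dots,Q_m$. This is clear for $m=1$. For $m\ge2$, a pair whose larger index is at most $m$ occurs only in the first sums, at most twice. Any other pair occurs at most once in the first sums and at most once in the second.

By the Cauchy–Schwarz inequality,
$$\sum_u(cR_u^2+R_uQ_u)\ge-\frac1{4c}\sum_uQ_u^2\ge-m\sum_{i<a\le2m+1}(f_a-f_i)^2 .$$
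By (5), the expression (4) covers this deficit. □

A *price array* is a family $z_{t,a}\in[-h,b]$, for $t\in\mathbb Z$ and $0\le a\le n$, that vanishes when $a=0$ or $t\notin\{1,\dots,T\}$. We interpret $z_{t,a}$ as the shadow price of order $t$ after $a$ demands in its window have been seen. The *date* of $z_{t,a}$ is $t+a-1$. Put
$$\delta_{t,a}:=z_{t,a}-z_{t,a-1},\qquad Z_s:=\sum_{a=1}^nz_{s-a+1,a}.$$
For $1\le a\le n$, define $G_{t,a}:=A_{t,a}-\frac12\sum_\tau\lambda_\tau H^\tau_{t,a}$, where
$$\begin{aligned}
A_{t,a}&:=\sum_{i=1}^n(n+1-\max\{a,i\})\,z_{t+a-i,\,i-1},\\
H^\tau_{t,a}&:=2z_{t,a-1}\mathbf 1_{a\le r}+(z_{t,r}+z_{t+g,a-g-1})\mathbf 1_{r<a\le e}\\
&\qquad+(z_{t-g,a+g-1}-z_{t-g,r})\mathbf 1_{r<a+g\le e}-(b-h)\mathbf 1_{a\le e}.
\end{aligned}$$

Two properties matter. First, $G_{t,a}$ is an affine function of entries dated strictly before $z_{t,a}$. Second, $g\le r$ implies $H^\tau_{t,1}=-(b-h)$, so
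$$G_{t,1}=\frac{\kappa(b-h)}2+\sum_{a=1}^L(n-a)z_{t-a,a}.\tag{6}$$

**Proposition 3.4.** *Every price array satisfies*
$$\sum_sZ_s^2\le bh\kappa T+2\sum_{t=1}^T\sum_{a=1}^n\delta_{t,a}G_{t,a}.$$

*Proof.* Let $f^s_a:=\delta_{s-a+1,a}$ be the increments of date $s$. Split $Z_s$ into its increments by date. For $1\le x\le n$, the increment of date $s':=s-n+x$ is $\sum_{a\le x}f^{s'}_a$, and the earlier increments add up to $\sum_{i\le x}z_{s'-i+1,i-1}$. Expanding $Z_s^2$ and summing over $s$ gives
$$\sum_sZ_s^2=\sum_sJ(f^s)+2\sum_{t,a}\delta_{t,a}A_{t,a}.\tag{7}$$

For $X,Y,U\in[-h,b]$, we have $(U-X)(U-Y)+(b-U)(U+h)\ge0$. Indeed, the first product is negative only if $U$ lies between $X$ and $Y$, and then the second product dominates it. Equivalently,
$$X^2+X(U-X)+Y(U-X)-(b-h)U\le bh.\tag{8}$$
This is a rescaled triangle inequality of the Boolean quadric polytope (Padberg, 1989).

Fix $\tau$, and take $X=z_{t,r}$, $U=z_{t,e}$, and $Y=z_{t+g,e-g}$. Telescoping yields
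$$\begin{aligned}
X^2&=\sum_{a\le r}\delta_{t,a}(\delta_{t,a}+2z_{t,a-1}),\qquad X(U-X)=\sum_{r<a\le e}\delta_{t,a}z_{t,r},\\
Y(U-X)&=\sum_{r<a\le e}\Big[\delta_{t,a}\delta_{t+g,a-g}+\delta_{t,a}z_{t+g,a-g-1}+\delta_{t+g,a-g}(z_{t,a-1}-z_{t,r})\Big].
\end{aligned}$$
The left side of (8) vanishes for $t\notin\{1,\dots,T\}$. Summing over all $t$ therefore gives
$$\sum_sD_\tau(f^s)+\sum_{t,a}\delta_{t,a}H^\tau_{t,a}\le bhT .$$
Multiply by $\lambda_\tau$, sum over $\tau$, and apply Lemma 3.3 and (7). □

**Remark 1.** If the prices are martingales with respect to the date, Proposition 3.4 gives $\mathbb E\sum_sZ_s^2\le bh\kappa T$. Bounding only their variances would give the largest eigenvalue of $J$, which is asymptotic to $4n^2/\pi^2$ rather than $3n^2/8$. The general links between martingale inequalities, pathwise inequalities, and online strategies are developed by Beiglböck and Nutz (2014) and Foster et al. (2018).

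### 3.3. Optimal policy

The following rule converts a sequence of forecast errors $w_1,w_2,\dots$ into safety stocks $v_1,v_2,\dots$, building a price array date by date. Write $x_{t,a}:=w_t+\dots+w_{t+a-1}-v_t$ and $G_{t,n+1}:=0$.

1. At the start of period $t$, set $v_t:=\gamma G_{t,1}$, using (6).
2. After observing $w_s$, choose the entries of date $s$ with $1\le t\le T$ and $a\ge1$ so that, simultaneously,
$$z_{t,a}\in\operatorname*{arg\,max}_{z\in[-h,b]}\ z\,(x_{t,a}+\gamma G_{t,a+1}).\tag{9}$$

In (9), $G_{t,a+1}$ is evaluated at the chosen entries. Thus (9) asks for a fixed point of the continuous map that projects $(z_{t,a}+x_{t,a}+\gamma G_{t,a+1})$ onto a box, and Brouwer's theorem supplies one. We select the lexicographically smallest, which is a semialgebraic and hence Borel function of the history. Fixed points are used in a similar way in defensive forecasting (Vovk et al., 2005). Extending the horizon does not change $v_1,\dots,v_T$.

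**Proposition 3.5.** *For every $\gamma>0$ and every $w\in\mathbb R^{T+L}$, the rule satisfies*
$$\sum_{t=1}^T\ell(w_t+\dots+w_{t+L}-v_t)\le\frac1{2\gamma}\sum_sw_s^2+\frac{\gamma bh\kappa T}2.\tag{10}$$

*Proof.* We have $\delta_{t,a}(x_{t,a-1}+\gamma G_{t,a})\le0$ for all $a$. For $a\ge2$ this follows from (9), and for $a=1$ the bracket is zero. Also, (9) with $a=n$ gives
$$\ell(x_{t,n})=z_{t,n}x_{t,n}=\sum_{a=1}^n\big(z_{t,a}w_{t+a-1}+\delta_{t,a}x_{t,a-1}\big).$$
The left side of (10) is therefore at most $\sum_sZ_sw_s-\gamma\sum_{t,a}\delta_{t,a}G_{t,a}$. Now use $Z_sw_s\le w_s^2/(2\gamma)+\gamma Z_s^2/2$ and Proposition 3.4. □

For a forecast $\hat\xi$, let $y^*_t:=\hat\xi_t+\dots+\hat\xi_{t+L}+v_t$, where the rule is run on $w=\xi-\hat\xi$ with $\gamma$ as in Section 2.

**Remark 2.** For $L=0$, the safety stock is $\theta(b-h)/(2\sqrt{bh})$, as in Lee et al. (2021). For $L=1$, we have $\kappa=5/2$, and the rule becomes
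$$v_t=\tfrac54\gamma(b-h)+u_{t-1},\qquad u_t=\max\{-\gamma h,\min\{\gamma b,\ w_t-u_{t-1}\}\},\qquad u_0=0 .$$

### 3.4. Nonnegative orders and the minimax cost

The policy $y^*$ may request a return after a very low demand. Such a demand uses much of the transportation budget, and this slack pays for carrying the excess stock instead.

**Assumption 3.6.** *All coordinates of the paths in the support of $\nu$ lie in $[\underline\xi,\overline\xi]$, and with $\Lambda:=\overline\xi/\underline\xi$,*
$$\underline\xi\ge\gamma n\max\{2(b+h)L,\ 36h\Lambda\}.$$

For positive data, this holds for all sufficiently small $\theta$, with a threshold independent of $T$. It implies Assumption 3.1.

Call period $s$ *low* if $w_s<-\underline\xi/2$. Put $\chi_s:=-w_s$ in low periods and $\chi_s:=0$ otherwise. Run the rule on $\tilde w:=w+\chi$, and let $\tilde y_t:=\hat\xi_t+\dots+\hat\xi_{t+L}+v_t$. Define
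$$y^+_1:=\tilde y_1,\qquad y^+_t:=\max\{\tilde y_t,\ y^+_{t-1}-\xi_{t-1}\}.$$

**Lemma 3.7.** *Let $\nu=\delta_{\hat\xi}$ satisfy Assumption 3.6. Then $y^+\in\Pi_+$, and its values lie in an interval of length $n\overline\xi$ that depends on $\hat\xi$ only through $\underline\xi$ and $\overline\xi$. For every $\xi\in\Xi$,*
$$T\Psi(y^+,\xi)\le\frac1{2\gamma}\sum_sw_s^2+\frac{TC^*}2-4nh\Lambda\sum_s\chi_s.\tag{11}$$

*Proof.* We have $\tilde y_1\ge n\underline\xi-\gamma\kappa h/2\ge0$, so $y^+\in\Pi_+$. By (6), the $v_t$ lie in a fixed interval of length $\gamma(b+h)nL/2\le\underline\xi/4$. All $\tilde y_t$ thus lie in one interval of length $n\overline\xi$, and by induction so do all $y_t^+$.

The overshoot $o_t:=y^+_t-\tilde y_t$ lies in $[0,n\overline\xi]$, and $o_1=0$. Since
$$\tilde y_t-\tilde y_{t-1}+\xi_{t-1}=\hat\xi_{t+L}+v_t-v_{t-1}+w_{t-1}\ge\underline\xi/4-\chi_{t-1},$$
we obtain $o_t\le(o_{t-1}+\chi_{t-1}-\underline\xi/4)^+$. Summing these inequalities shows that $o_t>0$ in at most $4\sum_s\chi_s/\underline\xi$ periods. Hence $\sum_to_t\le4n\Lambda\sum_s\chi_s$.

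The actual argument of $\ell$ for order $t$ is below the one for $\tilde w$ by $o_t+\chi_t+\dots+\chi_{t+L}$. The total additional cost is therefore at most $5nh\Lambda\sum_s\chi_s$. On the other hand, $\sum\tilde w_s^2=\sum w_s^2-\sum\chi_s^2$, and
$$\frac{\chi_s^2}{2\gamma}\ge\frac{\underline\xi\,\chi_s}{4\gamma}\ge9nh\Lambda\chi_s .$$
Applying (10) to $\tilde w$ proves (11). □

**Theorem 3.8.** (Minimax cost). *Let $\nu=\delta_{\hat\xi}$, and let $T$ be a multiple of $B$. Under Assumption 3.1,*
$$V=\theta\sqrt{bh\kappa},$$
*and $(y^*,\mu^*)$ is a saddle point. Under Assumption 3.6, $V_+$ has the same value, and $(y^+,\mu^*)$ is a saddle point. For any other $T$, the respective value lies in $[(1-B/T)C^*,C^*]$.*

*Proof.* By (10) and (11), both policies satisfy
$$\Psi(y,\xi)\le\frac{d(\xi,\hat\xi)^2}{2\gamma}+\frac{C^*}2\qquad\text{for all }\xi\in\Xi.\tag{12}$$
For $\mu\in\mathcal M$, the right side has expectation at most $\theta^2/(2\gamma)+C^*/2=C^*$. Proposition 3.2 gives the lower bound. □

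**Corollary 3.9.** (Scarf's model with a lead time). *Suppose demand may be any nonnegative stationary process with mean $\hat\xi_0$ and variance $\theta^2$, and the criterion is $\limsup_{T\to\infty}\mathbb E\Psi$. If $\hat\xi_0\ge\gamma nh$, the minimax cost with returns is $\theta\sqrt{bh\kappa}$. The same holds without returns if Assumption 3.6 holds with $\underline\xi=\overline\xi=\hat\xi_0$.*

*Proof.* Take the constant forecast $\hat\xi_0$. The policies do not depend on $T$, and $\mathbb E\,d(\xi,\hat\xi)^2=\theta^2(T+L)/T$, so (12) gives the upper bound.

For the lower bound, use the process of Proposition 3.2 with coins indexed by all of $\mathbb Z$, and shift it by an independent uniform element of $\{0,\dots,B-1\}$. It is nonnegative and stationary, with mean $\hat\xi_0$ and variance $\gamma^2bh\kappa=\theta^2$. Given the shift, each complete batch costs at least $BC^*$ in expectation, by the same proof. □

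## 4. Data-driven reference distributions

Historical data may be treated as whole demand paths or as independent one-period observations. We consider both.

### 4.1. Historical demand paths

**Theorem 4.1.** *Let $\nu=\frac1N\sum_{i=1}^N\delta_{\hat\xi^i}$, with all coordinates in $[\underline\xi,\overline\xi]$. Under Assumption 3.1,*
$$V=\theta\sqrt{bh\kappa}+O\Big(\sqrt{(1+\log N)/T}\Big).$$
*Under Assumption 3.6, the same holds for $V_+$. The implied constant depends only on $L,b,h,\theta,\underline\xi,\overline\xi$.*

*Proof.* Proposition 3.2 gives the lower bound. Let $y^i$ be the policy for the forecast $\hat\xi^i$, using $y^*$ for the first claim and $y^+$ for the second. These policies take values in a common interval whose length $Y$ is independent of $N$ and $T$. In the second case, $Y=n\overline\xi$. Their costs $\ell^i_t$ for order $t$ differ by at most $U:=\max\{b,h\}Y$.

Let $\eta:=\sqrt{(1+\log N)/T}$, and let $p_t$ be the probability vector proportional to $\exp(-\eta\sum_{t'<t}\ell^i_{t'})$, uniform for $t\le1$. The exponential-weights bound (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) states that
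$$\sum_t\langle p_t,\ell_t\rangle\le\min_i\sum_t\ell_t^i+\frac{\log N}\eta+\frac{\eta U^2T}8 .$$
Differentiating along an update gives $\|p_{t+1}-p_t\|_1\le\eta U$.

The vector $p_{t-L}$ is known at the start of period $t$, so $\bar y_t:=\sum_ip_{t-L,i}\,y^i_t$ is a policy. By convexity of $\ell$,
$$\Psi(\bar y,\xi)\le\min_i\Psi(y^i,\xi)+\frac{\log N}{\eta T}+n\eta U^2 .\tag{13}$$
Every $\mu\in\mathcal M$ satisfies $\mathbb E_\mu\min_id(\xi,\hat\xi^i)^2\le\theta^2$. The first claim follows from (12) and (13).

For the second, set $y_1:=\bar y_1$ and $y_t:=\max\{\bar y_t,y_{t-1}-\xi_{t-1}\}$. Then $y\in\Pi_+$ and
$$y_t-\bar y_t=\max_{k\le t}\Big(\bar y_k-\bar y_t-\sum_{s=k}^{t-1}\xi_s\Big)\le Y .$$
Each $y^i$ has nonnegative orders, so the orders of $\bar y$ are at least $-\eta UY$. With $M:=\lceil4n\Lambda\rceil$, the terms with $k\ge t-M$ are therefore at most $M\eta UY$.

Fix $i$, and define low periods and $\chi$ relative to $\hat\xi^i$. Demand is at least $\underline\xi/2$ in a period that is not low. A term with $k<t-M$ can thus be positive only if at least half of the $M$ periods before $t$ are low. The number of such $t$ is at most twice the number of low periods, hence at most $4\sum_s\chi_s/\underline\xi$. Consequently,
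$$T\Psi(y,\xi)\le T\Psi(\bar y,\xi)+hM\eta UYT+4nh\Lambda\sum_s\chi_s .$$
The last term is canceled by (11). So $y$ satisfies (12) for every $\hat\xi^i$, up to an error $O(\eta)$, and the second claim follows. □

### 4.2. Independent observations

**Theorem 4.2.** *Let $\nu$ be the product of $T+L$ copies of a fixed one-period empirical distribution whose observations are at least $\theta\sqrt{8h/(3b)}$. As $L\to\infty$, both $\liminf_{T\to\infty}V$ and $\limsup_{T\to\infty}V$ equal*
$$\theta\sqrt{3bh/8}\;L+O(L^{2/3}).$$

*Proof.* Proposition 3.2 and (1) give the lower bound. For the upper bound, we average out the sampling noise over blocks.

Let $\hat\xi_0$ and $\sigma^2$ be the empirical mean and variance, and let $w_s:=\xi_s-\hat\xi_0$. For $\mu\in\mathcal M$, a coupling gives $w_s=(\zeta_s-\hat\xi_0)+u_s$ with $\mathbb E\sum_su_s^2\le\theta^2T$.

Put $k:=\lceil n^{2/3}\rceil$, $n':=\lfloor n/k\rfloor$, and $T':=\lceil T/k\rceil$. Let $w'_j$ be the sum of $w$ over the $j$th block of $k$ periods, for $j\le T'+n'-1$. These blocks end by period $T+L$. The Minkowski and Cauchy–Schwarz inequalities give
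$$\Big(\mathbb E\sum_j(w'_j)^2\Big)^{1/2}\le S:=\theta\sqrt{kT}+\sigma\sqrt{T+L}.$$

Run the rule on $w'$ with lead time $n'-1$, its constant $\kappa'$, and parameter $\gamma':=S/\sqrt{bh\kappa'T'}$. By (10), its expected total loss is at most $S\sqrt{bh\kappa'T'}$. For $t$ in block $j$, set $y_t:=n\hat\xi_0+v_j$.

The window of $t$ and the union of blocks $j,\dots,j+n'-1$ differ only within $[t-k,t-1]\cup[t+L-2k+1,t+L]$. Averaged over $t$, the expected absolute difference between the two sums of $w$ is therefore at most $\sigma\sqrt{3k}+3k\theta\sqrt{1+L/T}$. Using (1) for $\kappa'$, we obtain
$$\limsup_{T\to\infty}V\le\Big(\theta+\frac\sigma{\sqrt k}\Big)(n+k)\sqrt{\frac{3bh}8}+\max\{b,h\}\big(\sigma\sqrt{3k}+3k\theta\big).$$
The choice of $k$ gives the result. □

## 5. Comparison with base-stock and affine policies

We call a policy *base-stock* if each $y_t$ is a constant, and *affine* if each $y_t$ is affine in past demand.

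**Proposition 5.1.** *Under Assumption 3.1, every base-stock policy has worst-case cost at least $n\theta\sqrt{bh}\sqrt{T/(T+L)}$.*

*Proof.* Take one coin $X$, independent of $\zeta\sim\nu$, and add $\theta X\sqrt{T/(bh(T+L))}$ to every coordinate. Demand stays nonnegative because $\kappa\le n^2$, and its distribution belongs to $\mathcal M$. Apply $\ell(x)\ge Xx$ and take expectations. □

In the settings of Theorems 3.8 and 4.1, the long-horizon loss factor is thus at least $n/\sqrt\kappa$ (Table 1). Its limit $\sqrt{8/3}$ also applies as $L\to\infty$ in Theorem 4.2, where a base-stock policy would be optimal without ambiguity.

**Table 1.** Constants of the minimax solution.

| $L$ | 0 | 1 | 2 | 3 | 4 | 7 | 11 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| $B$ | 1 | 2 | 3 | 3 | 4 | 6 | 9 | $\sim3L/4$ |
| $\kappa$ | 1 | 5/2 | 14/3 | 23/3 | 23/2 | 163/6 | 176/3 | $\sim3L^2/8$ |
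| $n/\sqrt\kappa$ | 1 | 1.26 | 1.39 | 1.44 | 1.47 | 1.53 | 1.57 | 1.63 |

**Proposition 5.2.** *Let $L\ge1$. There are $\tilde\kappa>\kappa$ and $M<\infty$, depending only on $L,b,h$, with the following property. If all coordinates in the support of $\nu$ are at least $M\theta$, every affine policy has worst-case cost at least $\theta\sqrt{bh\tilde\kappa}\sqrt{T/(T+L)}$.*

*Proof.* Let $f$ be the unit vector with $f_a$ proportional to $\exp(-xa)$ for $a\le B$, and $f_a=0$ otherwise. At $x=0$, $J(f)=\kappa$, and its derivative in $x$ is $-\frac2B\sum_{a\le B}a(\rho_a-\kappa)$. By (3), the $\rho_a$ decrease strictly and have mean $\kappa$. Since $B\ge2$, the derivative is positive. Fix $x>0$ with $\tilde\kappa:=J(f)>\kappa$.

The autocorrelation $\sum_af_af_{a+g}$ equals $\sinh((B-g)x)/\sinh(Bx)$ for $0\le g\le B$ and vanishes afterwards. It is convex and nonincreasing, so it is a mixture of the sequences $(1-g/k)^+$ for $1\le k\le B$, as in Pólya's criterion.

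Draw $k$ from this mixture, partition $\mathbb Z$ into blocks of length $k$ with a uniform shift, and place one independent coin on each block. The resulting stationary process $\pi_t\in\{-h,b\}$ has mean zero and autocovariance $bh\sum_af_af_{a+g}$.

The zeros of $\sum_af_az^{a-1}$ have modulus $\exp(x)>1$, so the reciprocal of this polynomial has absolutely summable coefficients. Inverting the filter gives a bounded process $\varepsilon$ with $\pi_t=\sum_af_a\varepsilon_{t+a-1}$. Its spectral density is constant, so $\mathbb E\varepsilon_s\varepsilon_{s'}=bh\mathbf 1_{s=s'}$.

Take $\zeta\sim\nu$ independent of $\pi$, and set
$$\xi_s:=\zeta_s+\tilde\gamma\sum_{j=0}^LF_{n-j}\,\varepsilon_{s-j},\qquad\tilde\gamma:=\theta\sqrt{\frac T{bh\tilde\kappa(T+L)}} .$$
For sufficiently large $M$, demand is nonnegative and its distribution belongs to $\mathcal M$.

We have $\mathbb E\pi_t\xi_s=0$ for $s<t$, so $\mathbb E\pi_ty_t=0$ for every affine policy. The expected cost of order $t$ is therefore at least
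$$\mathbb E\,\pi_t(\xi_t+\dots+\xi_{t+L})=\tilde\gamma bh\sum_{j=0}^LF_{n-j}^2=\tilde\gamma bh\tilde\kappa .\qquad\square$$

In Theorem 3.8, no affine policy is therefore optimal when $L\ge1$, the radius is small, and $T$ is large.

## 6. Conclusions

We determined how a lead time changes the Wasserstein newsvendor formula around a forecast. Under the stated conditions, the cost $\theta\sqrt{bh}$ is multiplied by exactly $\sqrt\kappa$, which grows like $\sqrt{3/8}\,L$. The worst-case demand receives one shock about every three quarters of a lead time. The optimal safety stock is a Scarf-type constant plus a bounded correction computed from the outstanding orders.

Three questions remain open. For an i.i.d. empirical reference, we found only the leading term as $L\to\infty$, with returns allowed. Without returns, we did not determine the value when Assumption 3.6 fails, and its constants are not optimized. Finally, Lemma 3.3 is quadratic, so Wasserstein orders other than 2 require a different inequality.
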